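# Nearly sharp exponents for the consecutive ones polytope with a fixed number of rows or columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oswald and Reinelt proved that the consecutive ones polytope of $m\times n$ matrices has $O(n^{\binom{2^m}{2m}})$ facets for fixed $m$ and $O(m^{n!/2})$ facets for fixed $n$. We lower both exponents and prove nearly matching lower bounds. For fixed $m$ the true exponent is $m^{(2-o(1))m}$, where $o(1)$ refers to $m\to\infty$. For fixed $n\ge4$ it lies strictly between $(n-3)!$ and $n!/2$. We also count the maximal feasible sets of columns exactly and speed up the linear time algorithm for the weighted consecutive ones problem.

*Keywords:* Consecutive ones problem; Facets; Chord diagrams; Jordan polynomials

## 1. Introduction

A 0/1-matrix is called *C1P* if its columns can be ordered so that the ones of each row form an interval. In the *weighted consecutive ones problem* (WC1P) one is given an $m\times n$ 0/1-matrix and a price for flipping each entry, and asks for a cheapest set of flips that makes the matrix C1P. The problem is NP-hard [2]. It amounts to linear optimization over the consecutive ones polytope, whose facets have been studied in [4,9–11].

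Oswald and Reinelt [12] showed that this polytope has polynomially many facets if one dimension of the matrix is fixed (see also [11] for fixed $n$). Their exponent is $\binom{2^m}{2m}=2^{(2-o(1))m^2}$ for $m$ rows and $n!/2$ for $n$ columns. They also gave linear time algorithms in both cases, and remarked that the first exponent should be far from optimal. We are not aware of later improvements, or of lower bounds of comparable size.

Here we prove that the exponent for $m$ rows lies between $(m/\ln m)^{2m}2^{-O(m)}$ and $m^{2m}$ (Theorem 2). The exponent for $n\ge4$ columns is smaller than $n!/2$ but larger than $(n-3)!$ (Theorem 3). The main work is in the lower bounds, which require facets with very many nonzero columns or rows. Improved running times are given in Theorem 4.

## 2. The consecutive ones polytope

Let $P_{\mathrm{C1}}^{m,n}$ be the convex hull of the $m\times n$ C1P matrices. It is full-dimensional. Inequalities are written as $B\circ x\le\beta$, where $B\circ x=\sum_{i,j}b_{ij}x_{ij}$. By the rows and columns of a facet we mean those of its coefficient matrix $B$. We use the following result of [10], restated as Theorem 1 in [12].

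**Theorem 1.** *Adding zero rows and zero columns to a facet-defining inequality of $P_{\mathrm{C1}}^{m,n}$ gives a facet-defining inequality of the larger polytope.*

Conversely, deleting zero rows or columns from a facet gives a facet, because deletion projects the larger polytope onto the smaller one. Hence $P_{\mathrm{C1}}^{m,n}$ has exactly $\sum_{s}\alpha_s\binom ns$ facets, where $\alpha_s$ counts the facets of $P_{\mathrm{C1}}^{m,s}$ without a zero column. The same holds for rows.

Let $\gamma(m)$ be the largest number of nonzero columns of a facet with $m$ rows. Let $\rho(n)$ be the largest number of nonzero rows of a facet with $n$ columns. Both are finite by [12]. So the number of facets is a polynomial in $n$ of degree $\gamma(m)$ for fixed $m$, and a polynomial in $m$ of degree $\rho(n)$ for fixed $n$.

The next lemma yields facets of large support without computing their coefficients.

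**Lemma 1.** *Let $F$ be a face of $P_{\mathrm{C1}}^{m,n}$ and let $e_0,\dots,e_N$ be distinct positions of the matrix. Suppose that*

1. *some linear function that is constant on $F$ has a nonzero coefficient at $e_0$, and*
2. *for each $p=1,\dots,N$, two vertices of $F$ differ exactly at $e_0$ and $e_p$.*

*Then some facet has nonzero coefficients at all of $e_0,\dots,e_N$.*

**Proof.** The affine hull of $F$ is the intersection of the hyperplanes of the facets containing $F$. So the function in the first condition is a linear combination of their left-hand sides, and one of these facets has a nonzero coefficient at $e_0$. This facet contains both vertices of the second condition. Its coefficient at $e_p$ is therefore nonzero as well. □

## 3. Feasible sets

We use the following notion from [12].

**Definition 1.** A set of 0/1-columns (or of 0/1-rows) is *feasible* if its members form a C1P matrix. It is *maximal* if no feasible set properly contains it.

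A matrix is C1P exactly if all its columns lie in one maximal set, and likewise for rows. Every maximal set contains the zero vector. By Lemmas 1 and 2 of [12], every maximal set of columns of length $m$ has $2m$ elements, and the maximal sets of rows are the sets of incidence vectors of the intervals of a column order $\pi$. The empty set counts as an interval.

For a real vector $b$ and a maximal set $C$ put
$$h_b(C)=\max\{b^{\mathrm T}v\mid v\in C\}\ge0 .$$
In the case of rows we write $h_b(\pi)$. This is the largest weight of an interval of $\pi$. The following lemma is the rank argument of [12].

**Lemma 2.** *The number $\gamma(m)$ is at most the dimension of the span of the functions $h_b$, $b\in\mathbb R^m$, on the maximal sets of columns. The same holds for $\rho(n)$ and the maximal sets of rows.*

**Proof.** The dimension is positive, so consider a facet with nonzero columns $b_1,\dots,b_s$, where $s\ge2$. Let $x$ be a vertex of the facet whose columns lie in the maximal set $C$. Then $b_i^{\mathrm T}x_i=h_{b_i}(C)$ for all $i$, since otherwise exchanging the column $x_i$ would violate the inequality.

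A relation $\sum_i\alpha_ih_{b_i}=0$ thus gives an equation $\sum_i\alpha_ib_i^{\mathrm T}x_i=0$ on the facet. This must be a multiple of the facet equation, so all $\alpha_i$ are equal. If they are nonzero, nonnegativity gives $h_{b_1}=0$, which is a relation with unequal coefficients. Hence the $h_{b_i}$ are linearly independent. The proof for rows is identical. □

We first count the maximal sets of columns.

**Definition 2.** A *chord diagram* is a perfect matching of $\{1,\dots,2m\}$. Chords $\{i,j\}$ and $\{i',j'\}$ *cross* if $i<i'<j<j'$. The diagram is *connected* if its crossing graph is connected. The number of connected diagrams is denoted by $c_m$.

It is known that $c_1=1$ and $c_m=(m-1)\sum_{i=1}^{m-1}c_ic_{m-i}$ [13], and that $c_m\sim (2m)!/(\mathrm e\,2^m m!)$ [14].

**Lemma 3.** *For $m\ge2$ there are exactly $m!\,c_m/2$ maximal sets of columns of length $m$.*

**Proof.** Arrange the $2m-1$ nonzero columns of a maximal set in a consecutive ones order, and put the zero column at both ends. Each of the $2m$ steps changes some row, and each row changes at most twice. So each step changes exactly one row. Listing these rows gives a word in which each of $1,\dots,m$ occurs twice, that is, a chord diagram with labelled chords.

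Conversely, every such word defines a sequence of columns $0=v_0,v_1,\dots,v_{2m}=0$ with consecutive ones. For $i<j$ we have $v_i=v_j$ exactly if the positions $i+1,\dots,j$ are matched among themselves. This happens for some $(i,j)\ne(0,2m)$ exactly if the diagram is disconnected, because a component of shortest span fills an interval. So the $m!\,c_m$ connected words correspond to the consecutive ones orders of the maximal sets.

It remains to show that each maximal set has exactly two orders. We follow Fulkerson and Gross [7]. Let $I_a$ be the set of columns with a one in row $a$. Chords $a$ and $b$ cross exactly if $I_a$ and $I_b$ *overlap*, meaning that they intersect and neither contains the other. If $I_a$ and $I_c$ both overlap $I_b$, they protrude from $I_b$ on the same side exactly if $I_a\cap I_c\not\subseteq I_b$. This condition does not depend on the order.

By connectivity, the side chosen for one overlapping pair determines the sides for all pairs. The numbers $|I_a\setminus I_b|$ then determine the positions of all intervals. Thus the only orders are one order and its reverse, and these differ since $m\ge2$. □

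**Example 1.** We have $c_2,\dots,c_6=1,4,27,248,2830$. Lemma 3 gives the values $1$, $12$, $324$ and $14\,880$ that were computed in [12], and $1\,018\,800$ for $m=6$.

There are $n!/2$ maximal sets of rows, but the functions $h_b$ satisfy linear relations. To describe them we use real polynomials in noncommuting variables $X_1,X_2,\dots$ and write $X_\pi=X_{\pi(1)}\cdots X_{\pi(n)}$.

**Definition 3.** The space $J$ of *Jordan polynomials* is the smallest linear space that contains the variables and is closed under $P\bullet Q=PQ+QP$. Let $J_n$ consist of those members of $J$ that are linear combinations of the $n!$ monomials $X_\pi$.

The space $J$ is closed under substituting members of $J$ for variables. With $P,Q,R$ it also contains
$$PQR+RQP=\tfrac12\big((P\bullet Q)\bullet R+(R\bullet Q)\bullet P-(P\bullet R)\bullet Q\big).$$

**Lemma 4.** *For every $b\in\mathbb R^n$ the polynomial $f_b=\sum_\pi h_b(\pi)X_\pi$ lies in $J_n$.*

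**Proof.** We use induction on $n$, the case $n=1$ being trivial. The step merges a smallest weight with its neighbours, as in the rainflow counting method of fatigue analysis.

By continuity we may assume that $b$ has no zero entry. If at most one entry is positive, then $h_b$ is constant. The sum of all $X_\pi$ is proportional to the symmetrization of $(\cdots(X_1\bullet X_2)\cdots)\bullet X_n$, so it lies in $J$. Assume therefore that at least two entries are positive.

Choose $a$ with $|b_a|$ minimal. Let $b^0$ arise from $b$ by setting $b_a$ to zero, and $b^-$ by deleting it. Then $f_{b^0}$ is obtained from $f_{b^-}$ by inserting $X_a$ in all possible places. Hence
$$2f_{b^0}=X_a\bullet f_{b^-}+\sum_{p\ne a}f_{b^-}\big|_{X_p\to X_p\bullet X_a}\in J .$$
It remains to treat $\Delta=h_b-h_{b^0}$.

Call $p\ne a$ a *friend* if $b_p$ has the sign of $b_a$. Suppose that $\pi$ contains a block $K$ of consecutive elements of one of the following forms:

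- $(a,p)$ or $(p,a)$, where $p$ is a friend;
- $(p,a,q)$, where $b_p$ and $b_q$ have the same sign.

We claim that, for each of $b$ and $b^0$, some optimal interval contains $K$ or avoids it. If $b_p>0$, all proper prefixes and suffixes of $K$ have nonnegative weight. An interval that meets $K$ can then be extended to contain $K$ without loss. If $b_p<0$, they all have nonpositive weight. An interval that meets $K$ without containing it can then be shortened to avoid $K$. The only exception is the interval $\{a\}$ when it has positive weight, and this can be replaced by another positive entry. The claim follows.

So $K$ may be merged into one element that carries its total weight. Let $D_p$ be the sum of $\Delta(\pi)X_\pi$ over the orders containing $(a,p)$ or $(p,a)$. Let $D_{pq}$ be the sum over the orders containing $(p,a,q)$ or $(q,a,p)$. For blocks as above, each of these sums arises from a difference $f_{b'}-f_{b''}$ in fewer variables by substituting $X_a\bullet X_p$ or $X_pX_aX_q+X_qX_aX_p$ for the merged variable. By induction it lies in $J$.

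If $a$ is at an end of $\pi$ and its neighbour is not a friend, then some optimal interval for $b$ avoids $a$, and $\Delta(\pi)=0$. Every other order is counted with net multiplicity one on the right-hand side of
$$f_b-f_{b^0}=\sum_{p\text{ friend}}D_p\;-\sum_{\{p,q\}\text{ both friends}}D_{pq}\;+\sum_{\{p,q\}\text{ neither a friend}}D_{pq}.$$
Thus $f_b\in J$. □

**Corollary 1.** *For $m\ge2$ we have $\gamma(m)\le m!\,c_m/2<m^{2m}$. For $n\ge4$ we have $\rho(n)\le\dim J_n<n!/2$.*

**Proof.** The two weak inequalities follow from Lemmas 2–4. Further, $m!\,c_m\le(2m)!/2^m$ and $(2m)!\le2m^{2m}$.

The last inequality is classical, see Cohn [3]. Jordan polynomials are invariant under reversal of the monomials, so it suffices to show that $X_1\cdots X_n+X_n\cdots X_1\notin J$. Map $X_1,\dots,X_4$ to the generators $g_1,\dots,g_4$ of an exterior algebra, and all other variables to $1$. The span of $1,g_1,\dots,g_4$ is closed under $\bullet$, so it contains the image of $J$. It does not contain $2g_1g_2g_3g_4$, which is the image of our polynomial. □

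The space $J_n$ is a quotient of the multilinear part of the free Jordan algebra. By the data in [5], its dimension is at most $11,55,330,2345$ for $n=4,5,6,7$. The exponents of [12] are $12,60,360,2520$.

## 4. The number of facets of $P_{\mathrm{C1}}^{m,n}$

To apply Lemma 1 we need an objective function that is maximized by many different maximal sets. For a fixed number of rows we build it from the following identity.

Let $k,L$ be positive integers and $U=\{0,\dots,L\}^k$. For $u,y\in U$ put
$$\varphi_y(u)=\max\{0,\;u_1-y_1,\dots,u_k-y_k\}.$$
We write $|u|$ for the Euclidean norm and compare vectors componentwise.

**Lemma 5.** *There are $\theta>0$ and numbers $\lambda_y>0$ $(y\in U)$ such that*
$$\sum_{y\in U}\lambda_y\varphi_y(u)=1-\mathrm e^{-\theta|u|^2}\qquad\text{for all }u\in U.$$

**Proof.** Let $Y_1,\dots,Y_k$ be independent random variables on $\{0,\dots,L\}$ with $\Pr(Y_j\ge s)=\mathrm e^{-\theta s^2}$ for $0\le s\le L$. Put $Z_j=\min\{Y_j+1,L\}$. Then $\varphi_Z(u)=\max\{\varphi_Y(u)-1,0\}$, and so
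$$\mathbb E\,\varphi_Y(u)-\mathbb E\,\varphi_Z(u)=1-\Pr(u\le Y)=1-\mathrm e^{-\theta|u|^2}.$$
The identity therefore holds with $\lambda_y=\Pr(Y=y)-\Pr(Z=y)$.

The ratio $\Pr(Z_j=s)/\Pr(Y_j=s)$ is $0$ for $s=0$. As $\theta\to0$, it tends to $(2s-1)/(2s+1)$ for $0<s<L$ and to $1$ for $s=L$. Hence, for small $\theta$, we have $\lambda_y>0$ for all $y\ne(L,\dots,L)$. For $y=(L,\dots,L)$ the function $\varphi_y$ vanishes on $U$, and we may reset $\lambda_y$ to $1$. □

**Theorem 2.** *For fixed $m\ge2$ the number of facets of $P_{\mathrm{C1}}^{m,n}$ is $\Theta(n^{\gamma(m)})$, where*
$$\Big(\frac m{\ln m}\Big)^{2m}2^{-O(m)}\;\le\;\gamma(m)\;\le\;\frac{m!\,c_m}{2}\;<\;m^{2m}.$$

**Proof.** The upper bound is in Corollary 1. We show that
$$\gamma(k+r+3)>\frac1k\Big(\frac{k^2}{8}\Big)^r\qquad\text{for all }k,r\ge1.\tag{1}$$
For large $m$, the choice $k=\lceil m/\ln m\rceil$ and $r=m-k-3$ then gives $\ln\gamma(m)\ge2m\ln m-2m\ln\ln m-O(m)$, as required.

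*Step 1: many vectors on a sphere.* Put $L=2^r$, and let $\nu(v)=\sum_i2^{i-1}v_i$ for $v\in\{0,1\}^r$. Choose a list of $r$ nonempty intervals of $\{1,\dots,k\}$, and let $v^j\in\{0,1\}^r$ record which of them contain $j$. The resulting $\binom{k+1}2^r$ vectors $(\nu(v^1),\dots,\nu(v^k))\in U$ are distinct, and their squared norms lie in $\{1,\dots,k4^r\}$.

As in Behrend's construction [1], we keep those with the most frequent squared norm $R$. They form a set $S$ with $|S|\ge\frac1k(k^2/8)^r$.

*Step 2: the face $F_1$.* Our matrices have $k+2$ *marker rows*, numbered $0,\dots,k+1$, one *switch row*, and $r$ *data rows*. We write a column as $(A;z;v)$. Here $A$ is the set of marker rows in which it has a one, $z$ is its switch entry, and $v$ is its data part. The column is a *$j$-gap* if $A=\{j\}$ and a *$j$-link* if $A=\{j,j+1\}$. There are four groups of columns.

- The *frame* consists of one column with $A=\emptyset$, one $j$-gap for each $0\le j\le k+1$, and one $j$-link for each $0\le j\le k$. The column with $A=\emptyset$ and the $0$-gap have switch entry $1$. The others have switch entry $0$.
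- The *control column* is a $0$-gap. Its switch entry is a variable that we call $\xi$.
- For each data row $i$ and each $1\le j\le k+1$ there is an ordered *pair* of $j$-gaps.
- There are *test columns* $T_y$ for $y\in U$, $T^*_p$ for $p\in S$, and $T_{l,a}$ for $1\le l\le k$ and $a\in\{0,1\}^r$.

These prescriptions fix certain entries to $0$ or $1$, and all other entries are free. They define a face $F_1$.

Take a vertex of $F_1$ with its columns in a consecutive ones order. Suppose that the intervals of two markers intersect. Their union is an interval, so no frame gap of a third marker lies between their two frame gaps. Markers $j$ and $j+1$ do intersect. Hence the frame gaps appear in the order $0,\dots,k+1$ (after reversal if necessary), and no other markers intersect. The columns with $A\ne\emptyset$ thus form consecutive blocks in the order
$$0\text{-gaps},\ 0\text{-links},\ 1\text{-gaps},\ 1\text{-links},\ \dots,\ k\text{-links},\ (k+1)\text{-gaps}.$$
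The interval of the switch row contains a $0$-gap and misses a $0$-link, so it lies to the left of that link. It also contains a column with $A=\emptyset$, which must precede all $0$-gaps. Consequently,
$$\text{a link can have switch entry }1\text{ only if it is a }0\text{-link and }\xi=1.\tag{2}$$

*Step 3: the face $F_2$.* For the pair with index $(i,j)$, let $d_{ij}$ be the entry in data row $i$ of its first column minus that of its second column. At a vertex of $F_1$, we can have $d_{ij}=1$ only if row $i$ changes its value inside the block of $j$-gaps. A row changes its value at most twice, so $\sum_jd_{ij}\le2$ is valid for $F_1$. It is also valid for $F_1$ that the marker entries of each test column sum to at most $2$. Let $F_2$ be the face of $F_1$ on which all these inequalities are tight.

At a vertex of $F_2$ every test column is a link. Each data row has two changes, both inside blocks of $j$-gaps with $j\ge1$. So all $j$-links have the same data part $v^j$, and $v^0=0$. Put $u=(\nu(v^1),\dots,\nu(v^k))\in U$.

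*Step 4: an objective function.* Take $\theta$ and $\lambda_y$ from Lemma 5, and put
$$\kappa=\theta\mathrm e^{-\theta R},\qquad \Phi(s)=1-\mathrm e^{-\theta s}+\kappa(kL^2-s).$$
The function $\Phi$ is strictly concave and has its maximum at $s=R$. Choose $\varepsilon>0$ with $\varepsilon\le\min_y\lambda_y$ and $\varepsilon|S|\le\Phi(R)-\Phi(R\pm1)$. Let $\lambda'_y=\lambda_y-\varepsilon$ for $y\in S$, and $\lambda'_y=\lambda_y$ otherwise.

The marker parts of the $k+1$ kinds of links are linearly independent. So a linear function of the marker entries can take any prescribed value on each kind. We can therefore choose $B$ so that a test column which is a $j$-link with switch entry $z$ and data part $v$ contributes the following amount to $B\circ x$:
$$\begin{aligned}
T_y:&\quad \lambda'_y\,(\nu(v)-y_j),\\
T^*_p:&\quad \varepsilon\,(\nu(v)-p_j+z),\\
T_{l,a}:&\quad \kappa\,(L^2-\nu(a)^2)\,\big((2a-\mathbf 1)^{\mathrm T}v+\beta_j\big).
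\end{aligned}$$
Here $y_0=p_0=0$. In the last line $\beta_0=0$, $\beta_l=1-\mathbf 1^{\mathrm T}a$, and $\beta_j=-r$ for all other $j$. The variable $\xi$ gets the coefficient $-\varepsilon$, and all remaining coefficients are zero.

Consider a vertex of $F_2$. Maximizing over $j$, we see that $T_y$ contributes at most $\lambda'_y\varphi_y(u)$. By (2), $T^*_p$ contributes at most $\varepsilon\max\{\varphi_p(u),\xi\}$. This exceeds $\varepsilon\varphi_p(u)$ by $\varepsilon\xi$ if $u\le p$, and equals it otherwise.

For $T_{l,a}$, the maximum over $j$ of the last factor is $1$ if $v^l=a$ and $0$ otherwise. These columns together thus contribute at most $\kappa(kL^2-|u|^2)$. With Lemma 5 we obtain
$$B\circ x\le\Phi(|u|^2)+\varepsilon\xi\,\big(|\{p\in S\mid u\le p\}|-1\big).\tag{3}$$
If $|u|^2\ne R$, the right-hand side is at most $\Phi(R)$ by the choice of $\varepsilon$. If $|u|^2=R$, then $u\le p\in S$ forces $u=p$, and the same bound holds. So $B\circ x\le\Phi(R)$ is valid for $F_2$. Let $F$ be the face of $F_2$ on which equality holds.

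*Step 5: vertices of $F$.* Let $p\in S$ come from $v^1,\dots,v^k$ as in Step 1, and put $v^0=v^{k+1}=0$. Form the sequence of columns that starts with
$$(\emptyset;1;0),\quad(\{0\};1;0),\quad W,\quad(\{0,1\};0;0)$$
and continues, for $j=1,\dots,k+1$, with
$$(\{j\};0;v^{j-1}),\quad(\{j\};0;v^{j}),\quad(\{j,j+1\};0;v^j).$$
The last column is omitted for $j=k+1$. The sequence has consecutive ones both for $W=W_0=(\{0\};0;0)$ and for $W=W_1=(\{0,1\};1;0)$.

We build a matrix $x^p$ from the sequence with $W_0$. The control column is $W_0$, and $W_0$ is used nowhere else. The frame is taken from the sequence. For the pair $(i,j)$ we use the two $j$-gaps, ordered so that $d_{ij}\ge0$. Then $\sum_jd_{ij}=2$ for each $i$. Every test column is a link of the sequence with the largest contribution. For $T^*_p$ we take the $0$-link, which is allowed because $\varphi_p(p)=0$.

The matrix $x^p$ lies in $F_2$ and attains equality in (3), with $u=p$ and $\xi=0$. Hence $x^p\in F$.

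Now change the switch entries of the control column and of $T^*_p$ to $1$. All columns of the new matrix belong to the sequence with $W_1$, so it is C1P. It still lies in $F_2$, and its objective value has changed by $-\varepsilon+\varepsilon=0$. So it is a second vertex of $F$.

Lemma 1 applies, with $e_0$ the position of $\xi$. It gives a facet with at least $|S|+1$ nonzero columns, which proves (1). □

For a fixed number of columns, symmetry takes the place of Lemma 5. What we need instead is a weight vector that recognizes a single order.

**Lemma 6.** *Let $k\ge1$ and $M=2^{k+1}$. There are integers $s\in[1,M]$ and $\delta_1,\dots,\delta_k$ with $s+\sum_j\delta_j=M$ and the following property. A walk that starts at $s$ and takes each step $\delta_j$ once stays in $[0,M]$ if and only if it takes the steps in the order $\delta_k,\dots,\delta_1$.*

**Proof.** For $0\le j\le k$ let $t_j=2^j-1$. Put $q_j=t_j$ for odd $j$ and $q_j=M-t_j$ for even $j$. Let $s=q_k$ and
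$$\delta_j=q_{j-1}-q_j=(-1)^{j-1}(M-t_j-t_{j-1}).$$
In the stated order the walk visits $q_k,\dots,q_0=M$, and all these points lie in $[0,M]$.

Any other order first deviates at some $q_j$, by taking a step $\delta_i$ with $i<j$. Let $j$ be odd. If $i$ is odd, then $i\le j-2$ and the walk reaches $M+t_j-t_i-t_{i-1}>M$. If $i$ is even, it reaches $t_j+t_i+t_{i-1}-M<0$. For even $j$ the same computation applies after the reflection $q\mapsto M-q$, with the two parities of $i$ exchanged. □

**Theorem 3.** *For fixed $n\ge4$ the number of facets of $P_{\mathrm{C1}}^{m,n}$ is $\Theta(m^{\rho(n)})$, where*
$$(n-3)!\;<\;\rho(n)\;\le\;\dim J_n\;<\;n!/2.$$

**Proof.** By Corollary 1 only the lower bound remains. Let $k=n-3$ and consider matrices with $k!+3$ rows.

Fix two rows to be the incidence vectors of $\{1,2,3\}$ and $\{2,\dots,n\}$. This defines a face $F_1$. Up to reversal, the column orders compatible with these two rows are
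$$\pi_\tau=(1,2,3,\tau)\quad\text{and}\quad\pi'_\tau=(1,3,2,\tau),$$
where $\tau$ runs through the orders of $\{4,\dots,n\}$.

We define an objective function $B$ on the other rows. The *control row* has the weights $c=(1,1,-1,0,\dots,0)$. Then $h_c(\pi_\tau)=2$, attained by $\{1,2\}$, and $h_c(\pi'_\tau)=1$, attained by $\{1\}$.

The remaining rows are indexed by the orders $\sigma$ of $\{4,\dots,n\}$. With the numbers of Lemma 6, the weight vector $b^\sigma$ has the entries $M$, $s-M-1$ and $1$ in columns $1$, $2$ and $3$. In the other columns, read in the order $\sigma$, it has the entries $\delta_k,\dots,\delta_1$. The first three weights sum to $s$, and all weights sum to $M$.

Call an interval *neutral* if it contains both or neither of the columns $2$ and $3$. The orders $\pi_\tau$ and $\pi'_\tau$ have the same neutral intervals. Let $H(\sigma,\tau)$ be the largest $b^\sigma$-weight among them. The interval $\{1\}$ shows that $H(\sigma,\tau)\ge M$.

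A non-neutral interval of $\pi_\tau$ either ends with column $2$ and has weight below $M$, or starts with column $3$. In the second case we may add columns $1$ and $2$, whose total weight is $s-1\ge0$. A non-neutral interval of $\pi'_\tau$ is $\{3\}$ or $\{1,3\}$, or it starts with column $2$, which has negative weight and may be dropped. Therefore
$$h_{b^\sigma}(\pi_\tau)=H(\sigma,\tau),\qquad h_{b^\sigma}(\pi'_\tau)=\max\{H(\sigma,\tau),\,M+1\}.$$

If $\tau=\sigma$, all prefix sums along $\pi_\tau$ lie in $[0,M]$, so $H(\sigma,\tau)=M$. If $\tau\ne\sigma$, Lemma 6 gives a prefix of length at least $4$ whose weight is above $M$ or below $0$. This prefix or its complement shows that $H(\sigma,\tau)\ge M+1$.

So in passing from $\pi_\tau$ to $\pi'_\tau$, the control row loses $1$, row $\tau$ gains $1$, and all other rows keep their optimal value. For both orders the optimum of $B$ is thus $2+\sum_\sigma H(\sigma,\tau)$. By the symmetry of the columns $4,\dots,n$, this number does not depend on $\tau$. It is therefore the maximum of $B$ on $F_1$. Let $F$ be the face on which it is attained.

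Fix $\tau$, and choose an optimal neutral interval in each row $\sigma\ne\tau$. Taking $\{1,2\}$ in the control row and $\{1\}$ in row $\tau$ gives a vertex of $F$. Taking $\{1\}$ in the control row and $\{1,3\}$ in row $\tau$ gives another. They differ exactly in entry $2$ of the control row and entry $3$ of row $\tau$. Since $c_2\ne0$, Lemma 1 gives a facet with at least $k!+1$ nonzero rows. □

**Example 2.** For $n=5$ the weighted rows are
$$\begin{pmatrix}1&1&-1&0&0\\8&-4&1&-4&7\\8&-4&1&7&-4\end{pmatrix}.$$
The orders $12345$, $13245$, $12354$ and $13254$ have the optimal values $2+8+12$, $1+9+12$, $2+12+8$ and $1+12+9$. All of these equal $22$.

## 5. Polynomial solvability

The algorithms of [12] take time $O(m^2\binom{2^m}{2m}n)$ and $O(n!\,nm)$, respectively. Lemma 3 improves the first bound. In both cases the exponential factor can also be removed from the linear term.

For this we use a theorem of Meiser [8], see also [6]. Any $K$ hyperplanes in $\mathbb R^d$ can be preprocessed so that the cell of their arrangement (of whatever dimension) containing a query point is identified with a number of arithmetic operations polynomial in $d$ and $\log K$.

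**Theorem 4.** *WC1P can be solved with $O(m^{2m}n)$ arithmetic operations. There is also a function $f$ such that it can be solved with $m^{O(1)}n+f(m)$ operations, and with $n^{O(1)}m+f(n)$ operations. All implied constants are absolute.*

**Proof.** Write the problem as maximizing $B\circ x$, where $B$ has the columns $b_1,\dots,b_n$. As in [12], the optimum is the largest value of $\sum_jh_{b_j}(C)$ over the maximal sets $C$. Run through all $(2m)!/2^m$ words from the proof of Lemma 3. Each word gives a feasible set, and every maximal set occurs. One scan of a word evaluates $h_{b_j}$ with $O(m)$ operations. This proves the first bound.

For the second, consider the at most $3^m$ hyperplanes $w^{\mathrm T}b=0$ with $0\ne w\in\{0,\pm1\}^m$. Vectors in the same cell have the same maximizers in every feasible set, and their sum lies in that cell too. Locate each $b_j$, and replace all columns in a common cell by their sum. After the preprocessing this takes $m^{O(1)}$ operations per column.

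The size of the new instance is bounded in terms of $m$. Solve it by the first algorithm, and give each original column the 0/1-vector chosen for its cell. This is an optimal solution. The third bound follows in the same way by merging rows and enumerating the column orders. □

## 6. Concluding remarks

Theorems 2 and 3 give $\ln\gamma(m)\sim2m\ln m$ and $\ln\rho(n)\sim n\ln n$. The exact exponents remain open. Our bounds on $\rho(n)$ differ by a factor of less than $n^3/2$. Those on $\gamma(m)$ differ by a factor $(\ln m)^{2m}2^{O(m)}$, which is the price of reserving about $m/\ln m$ rows as markers. It would be interesting to know whether $\gamma(m)\ge m^{2m}2^{-O(m)}$.

The lower bounds concern linear descriptions in the original variables and make no claim about running times. They rest on Lemma 1, which proves only that the facets exist. Finding closed formulas for facets of such large support is a further open problem.
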